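# The Capacity of the Potts Control Model: A Sharp Cost Threshold for Fitting Random Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tai, Liu and Chan explain encoder-decoder networks as discretizations of a control problem in which one scalar Potts flow carries many images to their segmentation masks. We determine how many images this flow can handle on a pixel grid, when controls are measured in $L^1$ in time and kernels in $\ell^1$ in space. For any $I$ images with uniformly random masks, with high probability no control of kernel cost below $\ln I-O(\ln\ln I)$ does noticeably better than guessing. This holds for all biases, kernel supports and grid sizes. Conversely, fix the number of gray levels and let the grid width be a multiple of four. Then any $I$ distinct digital images with $d$ pixels can be steered arbitrarily close to any masks at cost $\ln I+O(\ln d)$. For uniformly random images of width at least $12\ln I$, cost $\ln I+O(\ln\ln I)$ gives a vanishing error, so the threshold is sharp. Our controls use pixel-dependent biases and short, strong pulses. On sufficiently wide grids we also find the metric entropy of the model up to logarithms. It shows that no discretization can beat first order by more than logarithmic factors, uniformly over controls of a given large cost.

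**Key words:** Potts model, simultaneous controllability, control cost, operator splitting, metric entropy

## 1 Introduction

Deep networks for image segmentation can often be read as numerical schemes for differential equations. In PottsMGNet [1], the equation is the gradient flow of a smoothed two-phase Potts energy, controlled by a convolution kernel and a bias. Channels, layers and skip pathways appear when the controls are decomposed and the flow is discretized by operator splitting. The same approach has since been applied to UNet [2] and to residual architectures [3].

The continuous model of [1] has only one number per pixel. Its nonlinearity is a fixed dissipative drift, and its kernel acts on all pixels at once. Nevertheless, a single control must steer every training image to its own mask. In [1, Section 3], the model is supported by a controllability result for a related equation with one target. This leaves open whether many targets can be reached, and at what cost.

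In this paper, we answer both questions for digital images. Our contributions are the following.

- We prove that fitting $I$ random masks needs kernel cost $\ln I-O(\ln\ln I)$. The bound does not depend on the grid, and the biases may be arbitrarily large.
- We construct controls that fit arbitrary masks on grids whose width is a multiple of four. For random images of width at least $12\ln I$, their cost matches the lower bound, including the leading constant. The optimal error falls from $1/2-o(1)$ to $o(1)$ in a window of length $O(\ln\ln I)$.
- We show that flows of cost at most $\lambda$ can be described to accuracy $\delta$ with $e^\lambda/\delta$ bits per pixel, up to logarithms. This many bits are necessary for large $\lambda$, small $\delta$ and wide grids.
- We give an exponentially wide two-layer network of gain at most $R$ that the Potts flow can reproduce only with gain at least $R^{2-o(1)}$.

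This work builds on the control theory of neural ODEs. Interpolation of finitely many points was proved with Lie brackets in [8]. A criterion for universal approximation by convolutional flows with the additive form used here is given in [4]. The closest quantitative works are those of Ruiz-Balet and Zuazua [5], who use $O(I)$ switches, Álvarez-López, Hadj Slimane and Zuazua [6], who trade switches for width, and Hernández and Zuazua [7], whose upper bound on the cost for narrow ReLU networks is polynomial in $I$. The $L^1$ cost is studied as a regularizer in [9]. Covering numbers for weights that are Lipschitz in time are bounded by Marion [10]. The first-order error estimates in [1, Appendix D] and [3] also assume Lipschitz dependence on time. To our knowledge, no upper or lower bound on the cost of fitting many targets with the Potts flow was known.

Several ideas are borrowed. Random labels are a standard test of capacity [11], and fast pulses are a standard device in geometric control [12]. The implicit step of a logarithmic drift is shown to approach a ReLU in [3]. The layers that we simulate are maxout layers [13]. Our stability argument follows the one for the reflection map of Skorokhod [14], and the complexified backward flow comes from Loewner's theory [15].

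Section 2 states the control problem and Section 3 gives the main results. Section 4 constructs the controls. Section 5 treats discretization, Section 6 compares the model with wide networks, and Section 7 concludes. The remaining proofs are in the appendix.

**Notation:** $\Omega$ is a grid with $n_1$ rows, $n_2$ columns and $d=n_1n_2$ pixels. Convolutions use zero padding: $(W*u)(x)=\sum_{y\in\Omega}W(x-y)u(y)$. A kernel thus has fewer than $4d$ entries. We write $\|W\|_1=\sum_x|W(x)|$ for kernels and $|u|_1=d^{-1}\sum_x|u(x)|$ for images. Convolution with $W$ has norm at most $\|W\|_1$ for both $|\cdot|_1$ and $\|\cdot\|_\infty$. Positive constants $c,C$ depend only on the parameters $\varepsilon,\eta,T$ below.

## 2 The control problem and its cost

Fix $\varepsilon,T>0$, $\eta\ge0$, and a kernel $G$ with $\|G\|_1\le1$, such as a normalized Gaussian. On the grid, the model of [1] is
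$$
u_t=S(u)-\eta\,G*(1-2u)+W(t)*u+b(t),\qquad S(u)=-\varepsilon\ln\frac{u}{1-u}.\tag{1}
$$
The initial state $u(0)=H(f)\in(0,1)^\Omega$ is computed from the image $f$ by a fixed map $H$. A control $\theta=(W,b)$ is any bounded measurable function of time. As in the continuous model of [1], the bias may vary from pixel to pixel. Since $S$ blows up at $0$ and $1$, each solution stays in a compact subset of $(0,1)^\Omega$. We write $\Phi_\theta(u(0))=u(T)$.

The *kernel cost* and the *total cost* are
$$
\Lambda(\theta)=\int_0^T\|W(t)\|_1\,dt,\qquad \Lambda^+(\theta)=\Lambda(\theta)+\int_0^T\|b(t)\|_\infty\,dt .
$$
In PottsMGNet, $W$ is the sum of all kernels in a V-cycle, so their total size bounds $\Lambda$. Since $S$ is decreasing, $\Phi_\theta$ is Lipschitz with constant $e^{\Lambda+2\eta T}$ in both image norms. We call $e^\Lambda$ the *gain* of the control.

For images $f_1,\dots,f_I$ with masks $v_i\in\{0,1\}^\Omega$, the training error is
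$$
E(\theta)=\frac1I\sum_{i=1}^I\big|\Phi_\theta(H(f_i))-v_i\big|_1 .
$$
The constant output $1/2$ has error $1/2$. By Jensen's inequality, the mean cross entropy is at least $-\ln(1-E)$, so our lower bounds apply to it too.

## 3 The cost of fitting many images

### 3.1 A lower bound

**Theorem 1.** *Let $I\ge3$ and $0<\delta\le1/4$. Fix any $I$ initial states on any grid, and let all labels $v_i(x)$ be independent and uniform. With probability at least $1-e^{-\delta^2Id}$, every control with*
$$
\Lambda(\theta)\le\ln I-5\ln\ln I-3\ln(1/\delta)-C
$$
*has $E(\theta)\ge\frac12-2\delta$.*

### 3.2 A matching construction

For the upper bound, we assume that
$$
4\mid n_2,\qquad f_i\in\{0,\dots,q-1\}^\Omega\ \text{ with }q\ge2,\qquad H(f)=\frac{f+1}{q+1}.\tag{2}
$$
Cut each row into *blocks* of four pixels. Give each block $B$ a *template* $\mathcal Y_B$, which is a nonempty set of at most $k$ offsets $y$ such that $B+y$ is a block of $\Omega$. The *pattern* of $f$ at $B$ is the function on $\mathcal Y_B$ that lists the four gray levels of each $B+y$.

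**Theorem 2.** *Assume (2). Suppose that, for each $B$, training images with the same pattern at $B$ have the same mask on $B$. Let $P$ be the number of distinct patterns over all training images and blocks. For every $\rho>0$ there is a piecewise constant control with*
$$
\Lambda^+(\theta)\le\ln P+3\ln k+28\ln q+C,\qquad \max_i\|\Phi_\theta(H(f_i))-v_i\|_\infty\le\rho .
$$

The cost does not depend on $\rho$, so the infimum of the cross entropy at this cost is zero. The two theorems combine as follows.

**Corollary 3.** *Assume (2), and let $E_\lambda$ be the infimum of $E$ over controls of cost at most $\lambda$. The following statements hold for either cost.*

*(i) If the images are distinct, then $E_\lambda=0$ for all masks and all $\lambda\ge\ln I+4\ln d+28\ln q+C$.*

*(ii) Let $I\ge55$ and $n_2\ge12\ln I$, and let all gray levels and labels be independent and uniform. Then*
$$
\begin{aligned}
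\lambda\le\ln I-8\ln\ln I-C\quad&\Longrightarrow\quad \mathbb P\Big(E_\lambda\ge\frac12-\frac2{\ln I}\Big)\ge1-e^{-Id/\ln^2I},\\
\lambda\ge\ln I+4\ln\ln I+32\ln q+C\quad&\Longrightarrow\quad \mathbb E\,E_\lambda\le\frac1{\ln I}.
\end{aligned}
$$

These results are proved in Appendix B.

**Remark 1.** A term of order $\ln d$ is necessary in (i). Take two images that differ in one pixel, with masks $0$ and $1$. Fitting both within $1/4$ forces $e^{\Lambda+2\eta T}/d\ge1/2$. Together with Theorem 1, this shows that for fixed $q$ the worst-case cost has order $\ln(Id)$ when $I\ge2$ and $Id$ is large.

## 4 Construction of the controls

We do all computations at a small amplitude, where they are cheap, and amplify once at the end. There are two obstacles: the state has no spare channel, and a kernel cannot be aimed at selected pixels.

### 4.1 Elementary moves

We use two kinds of *moves* on states $z\in[0,1]^\Omega$.

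- A *push* replaces $z$ by $\min\{1,\max\{0,z+\beta\}\}$. Its cost is $\|\beta\|_\infty$.
- A *linear move* solves $z_t=K*z+\beta$ for unit time, provided that the trajectory stays in $[0,1]^\Omega$. Its cost is $\|K\|_1+\|\beta\|_\infty$. Unless stated otherwise, $\beta=0$.

One push erases any chosen pixels. Two pushes truncate them from above or from below at any chosen levels.

**Lemma 4.** *Let a move take $z$ to $z^+$, with $K=0$ for a push. Solve (1) from $u$ for a time $\tau\in(0,1)$, with $W=K/\tau$ and $b=\beta/\tau$. The result $u^+$ satisfies*
$$
\|u^+-z^+\|_\infty\le e^{\|K\|_1}\Big(\|u-z\|_\infty+\tau\big(1+\eta+\varepsilon\ln(1/\tau)\big)\Big).
$$

*Proof.* Rescale time to $[0,1]$. For a push, let $z(t)$ be the result of pushing by $t\beta$. Put $e=u-z$. At a pixel where $e>\tau$, we have $u>\tau$ and $z<1$. Hence $S(u)\le\varepsilon\ln(1/\tau)$ and $z_t\ge K*z+\beta$ there, which gives
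$$
e_t\le\|K\|_1\|e\|_\infty+\tau\big(\eta+\varepsilon\ln(1/\tau)\big).
$$
The case $e<-\tau$ is symmetric. Apply Gronwall's inequality to $\max\{\|e\|_\infty,\tau\}$. ∎

So (1) realizes any finite sequence of moves at the same cost, with arbitrarily small error and duration.

### 4.2 A wide layer in one channel

Given $L\ge1$, kernels with $\|K_j\|_1\le L$ and biases with $\|\beta_j\|_\infty\le L$, define
$$
F(z)=\max\Big\{0,\ \max_{1\le j\le M}(K_j*z+\beta_j)\Big\}.\tag{3}
$$
Setting $\beta_j(x)=-L$ switches off the $j$-th term at $x$.

**Lemma 5.** *There is an absolute constant $c_0\in(0,1/36]$ with the following property. Divide $\Omega$ into source pixels and work pixels. Let $0<\kappa\le1$, $0<a\le1/3$ and $s=c_0\kappa/(ML^2)$. There is a sequence of moves of cost at most $1$ that takes $az$ to $a\tilde z$, for every $z\in[0,1]^\Omega$ vanishing on the work pixels, where*
$$
|\tilde z-z|\le\kappa s\ \text{ on source pixels},\qquad |\tilde z-sF(z)|\le\kappa s\ \text{ on work pixels}.
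$$

*Proof.* Measure states in units of $a$ and put $\gamma=sL$. For $j=1,\dots,M$, perform the following round.

1. Push all pixels up by $8\gamma$.
2. Make the linear move with kernel $-sK_j$.
3. Truncate the work pixels from below at $8\gamma+s\beta_j$.
4. Make the linear move with kernel $sK_j$.
5. Push all pixels down by $8\gamma$.

Suppose that the round starts from $y$ with $0\le y\le2$. Each linear move changes the state by at most $3\gamma$. The state therefore stays in $[0,3]$, and the moves are allowed. During both linear moves the state is $y+O(\gamma)$, so they add $\mp sK_j*y+O(\gamma^2)$. Up to $O(\gamma^2)$, the round thus returns
$$
y\ \text{ on source pixels},\qquad \max\{y,\ s(K_j*y+\beta_j)\}\ \text{ on work pixels}.
$$
These values are nonnegative, so the clipping in step 5 does not increase the error.

Let $y^j$ equal $z$ on source pixels. On work pixels, let it equal $s$ times (3) with only the first $j$ terms. Then $\|y^j-z\|_\infty\le2\gamma$. The distance $e_j$ from $y^j$ to the state after round $j$ satisfies
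$$
e_j\le\max\{e_{j-1},\ \gamma(e_{j-1}+2\gamma)\}+O(\gamma^2)\le e_{j-1}+C_0\gamma^2
$$
with an absolute constant $C_0$. For small $c_0$, this gives $e_j\le C_0M\gamma^2\le\kappa s$, which also maintains $y\le2$. The total cost is at most $36M\gamma\le1$. ∎

After this sequence, we may erase the source pixels and truncate from above at $as$. We call the whole operation a *layer with tolerance $\kappa$*. It has bounded cost and changes the amplitude from $a$ to $as$. Suppose that its normalized input is within $e$ of a state $z^\circ$ with $F(z^\circ)\le1$. Then its normalized output is within $Le+\kappa$ of $F(z^\circ)$ on the work pixels.

### 4.3 Writing the masks

**Proposition 6.** *Under the assumptions of Theorem 2, let $0<a\le c/(Pk^3q^{28})$. There is a sequence of moves of cost at most $C$ that takes every $H(f_i)$ exactly to $av_i$.*

*Proof.* Number the positions in a block from 1 to 4. Put $L_2=3kq^8$ and $\kappa_1=1/(3000L_2)$. Each term in the layers below is switched off wherever its bias is not specified.

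**(i) Free three pixels in each block.** A push and a contraction give the state $a_0f/q$, with $a_0=1/6$. Let $Q$ be the convolution that reads the right neighbor, and set
$$
K=\sum_{l\ge1}\frac{(Q/q)^l-(Q/q)^{4l}}{l}.
$$
Each $Q^l$ is a zero-padded convolution. Moreover, $\|K\|_1<1$ and $e^K=\sum_{l=0}^3(Q/q)^l$.

Push up by $1/2$, and make the linear move with kernel $K$ and bias $-K*\frac12$. This move is allowed, because the state stays within $e/6<1/2$ of $1/2$. Push down by $1/2$ and erase positions 2, 3 and 4. Position 1 of block $B$ now holds $a_0p_B$, where $p_B\in[0,1)$ has the four gray levels of $B$ as its base-$q$ digits. Distinct values of $p_B$ differ by at least $q^{-4}$.

To keep the kernel short, we drop the powers of $Q$ above $C\ln(kq)$ and truncate the result from above at $a_0$. This changes $p_B$ by at most $\kappa_1$.

**(ii) Lift to a parabola.** We have $p_B^2=\max_{p}(2p\,p_B-p^2)$, where $p$ runs over the $q^4$ possible values. So one layer with $M=q^4+1$, $L=2$ and tolerance $\kappa_1$ writes $(p_B,p_B^2)$ in positions 3 and 4. Erase position 2 as well. The normalized error is at most $3\kappa_1$. The amplitude is multiplied by $s_1\ge c/(kq^{12})$.

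**(iii) Look up the labels.** Take the circle with center $o=(\frac12,\frac12)$ and radius $\frac12$, and its sixteen points at angles $(2j+1)\pi/16$. Encode the four labels of a block by one such point $\omega$. Choose the encoding so that, for $r=1,2$, label $r$ equals $1$ exactly when $\omega_r>1/2$. Then $|\omega_r-\frac12|>0.09$, and distinct code points have squared distance at least $\sin^2(\pi/16)>1/27$.

Consider a pattern with template $\mathcal Y$ and packed values $(p_y^*)_{y\in\mathcal Y}$. At each block $B$ where it occurs, the masks prescribe a unique code point $\omega$. At position $r\in\{1,2\}$ of that block, use the term
$$
\omega_r-q^8\sum_{y\in\mathcal Y}(p_{B+y}-p_y^*)^2 .\tag{4}
$$
This is affine in the stored pairs $(p,p^2)$. Its kernel depends only on the pattern and on $r$, and all dependence on $B$ is in its bias. It equals $\omega_r$ for images that have this pattern at $B$, and it is nonpositive for all other images.

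Hence one layer with $M=2P$, $L=L_2$ and tolerance $1/1000$ writes the correct code point in positions 1 and 2. The normalized error is at most $3L_2\kappa_1+1/1000=1/500$. The amplitude is multiplied by $s_2\ge c/(Pk^2q^{16})$, and becomes $a_2=a_0s_1s_2$.

**(iv) Decode.** For each code point $\omega^*$ and each $r\in\{3,4\}$, use at position $r$ the term
$$
\operatorname{label}_r(\omega^*)-\tfrac{27}2+54\langle\omega-o,\ \omega^*-o\rangle .
$$
On the circle it equals $\operatorname{label}_r(\omega^*)-27|\omega-\omega^*|^2$, so (3) returns labels 3 and 4. Apply Lemma 5 with $M=32$, $L=54$ and $\kappa=1/10$, and keep the source pixels. The resulting factor $s_3<10^{-4}$ is an absolute constant.

Positions 3 and 4 now hold their labels at amplitude $a_2s_3$, with normalized error at most $54/500+1/10<1/4$. Push them down by $a_2s_3/4$. Positions 1 and 2 hold $\omega$ at amplitude $a_2$, with normalized error below $0.003$. Push them down by $a_2/2$.

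Every pixel with label 0 now holds zero. Every pixel with label 1 holds at least $a_2s_3/2\ge c/(Pk^3q^{28})$. Truncating from above at $a$ gives $av_i$. Each of the four steps has bounded cost. ∎

**Remark 2.** In Corollary 3(ii), the templates consist of $O(\ln I)$ consecutive blocks. For fixed $q$, all kernels are then supported on $O(\ln I)$ pixels of one row, however large the image is.

## 5 Numerical discretization with rough controls

The lower bound rests on a splitting scheme whose error depends neither on the bias nor on the time regularity of the controls.

Let $\mathcal A$ be the class of solution operators of the scalar equations $y'=S(y)+g(t)$, over bounded time intervals and with $g$ bounded and measurable. These maps are increasing and 1-Lipschitz on $(0,1)$. We extend them by continuity to $[0,1]$, and then by constants to $\mathbb R$. They serve as activation functions.

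**Theorem 7.** *Let $\Lambda(\theta)\le\lambda$, $\bar\lambda=\lambda+2\eta T+1$ and $N\ge1$. There are $\varphi_{j,x}\in\mathcal A$, kernels $K_j$ and biases $\beta_j$, with $\|K_j\|_1,\|\beta_j\|_\infty\le\bar\lambda/N$, such that the one-channel network*
$$
U^{j+1}(x)=\varphi_{j,x}\big((U^j+K_j*U^j+\beta_j)(x)\big),\qquad j=0,\dots,N-1,\tag{5}
$$
*satisfies $|U^N-\Phi_\theta(U^0)|_1\le8\bar\lambda^2e^{\bar\lambda}/N$ for all $U^0\in(0,1)^\Omega$.*

Let $\mathcal N(\lambda,\delta)$ be the least number of maps $(0,1)^\Omega\to[0,1]^\Omega$ needed to approximate every $\Phi_\theta$ with $\Lambda(\theta)\le\lambda$ within $\delta$. Here the distance between two maps is the supremum over initial states of their $|\cdot|_1$ distance.

**Theorem 8.** *Let $\lambda\ge0$, $0<\delta\le1/4$ and $Z=e^\lambda/\delta$. On every grid,*
$$
\ln\mathcal N(\lambda,\delta)\le C\,d\,Z\ln^5Z.\tag{6}
$$
*If moreover $\lambda\ge C$, $\delta\le c$, $4\mid n_2$ and $n_2\ge12\ln Z$, then*
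$$
\ln\mathcal N(\lambda,\delta)\ge c\,d\,Z/\ln^3Z.\tag{7}
$$

Theorems 7 and 8 are proved in Appendix B.

Suppose that a method approximates all these flows within $\delta$, using $N$ steps that are each specified by $m$ bits per pixel. Under the conditions of (7), it must have
$$
Nm\ge\frac{c\,e^\lambda}{\delta\,\ln^3(e^\lambda/\delta)}.
$$
On this class of controls, therefore, neither the first order nor the factor $e^\lambda$ in Theorem 7 can be improved beyond logarithms in $Z$. This applies to any arrangement of channels, grids and skip pathways. It does not exclude higher order for smooth controls.

**Remark 3.** The implementation in [1] also uses biases of the form $A(t)*f$. For $\|f\|_\infty\le1$, Theorem 1 remains true with such a term, provided that $\int\|A\|_1dt$ is added to $\Lambda$. In Appendix B.1, take $f=0$ for the reference solution, divide time according to $\|V\|_1+\|A\|_1$, and add $(\int_{t_j}^{t_{j+1}}A\,dt)*f$ to the $j$-th jump. The estimates are unchanged, and Appendix B.2 has one more kernel per step to round.

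## 6 Relations to wide networks

In [1], channels arise as parallel substeps for a scalar equation. We now compare this equation with a network that has many channels. Define the gain of a network layer as the largest sum of absolute weights entering one channel. The gain of a network is the product over its layers. Like $e^\Lambda$, it is the standard bound on the Lipschitz constant.

**Corollary 9.** *Fix a pixel $x_0$ and any map $H:\{0,1\}^\Omega\to(0,1)^\Omega$. There is a two-layer ReLU convolutional network with scalar biases, at most $d2^d$ channels and gain at most $4d^2\,2^{d/2}$, which has the following properties. On binary images, its output $g(f)$ at $x_0$ is binary. Every control with $|\Phi_\theta(H(f))(x_0)-g(f)|\le1/4$ for all binary $f$ has gain*
$$
e^{\Lambda(\theta)}\ge c\,2^d/d^7 .
$$

The proof is in Appendix B.6. Up to powers of $d$, the continuous model has to square the gain of this network.

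## 7 Conclusion

The Potts control model is approximately controllable for any number of distinct digital images satisfying (2). For random images and masks on wide grids, a cost $\lambda$ allows it to fit $e^{\lambda+O(\ln\lambda)}$ images and no more. The same quantity governs the number of splitting steps needed for general controls.

Our lower bound concerns random masks, and structured masks may be much cheaper. Our upper bound uses pulses and kernels whose support grows with $I$. We have not determined the capacity for a fixed $3\times3$ support or for an $L^2$ cost in time.

## Appendix

## A The entropy of the Potts activations

The class of all increasing 1-Lipschitz functions has entropy of order $1/\nu$ at accuracy $\nu$. This would be too large to give the constant in Theorem 1. The logarithmic form of $S$ makes $\mathcal A$ much smaller.

We use the Koebe one-quarter and growth theorems [15]. If $\psi$ is holomorphic and injective on the disc $|z-y|<r$, then its image contains the disc of radius $r|\psi'(y)|/4$ about $\psi(y)$. Moreover, $|\psi(z)-\psi(y)|\le2r|\psi'(y)|$ for $|z-y|\le r/2$.

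**Lemma 10.** *For $0<\nu\le1/2$, the class $\mathcal A$ contains a $\nu$-net in the uniform norm with at most $\exp(C\ln^3(1/\nu))$ elements.*

*Proof.* Let $\varphi\in\mathcal A$, let $(\alpha,\beta)=\varphi((0,1))$, and let $\psi$ be the inverse of $\varphi$ on this interval.

The function $S$ is holomorphic on $\Pi=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$, and
$$
\operatorname{Im}(-S(z))=\varepsilon\big(\arg z-\arg(1-z)\big)
$$
has the sign of $\operatorname{Im}z$. Since $g$ is real, $|\operatorname{Im}z|$ cannot decrease along the backward flow. Away from the real axis, $S$ has at most linear growth. Hence backward solutions from nonreal points exist on the whole time interval. Backward solutions from $(\alpha,\beta)$ exist by definition.

It follows that $\psi$ extends to a holomorphic injection from $(\alpha,\beta)\cup(\mathbb C\setminus\mathbb R)$ into $\Pi$. Let $y\in(\alpha,\beta)$ and $0<r\le\operatorname{dist}(y,\{\alpha,\beta\})$. Since $\psi$ omits $0$ and $1$, we get $r|\psi'(y)|\le2$. Thus $|\psi|\le5$ on $|z-y|\le r/2$, and Cauchy's estimate gives
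$$
\psi(y+rt/4)=\sum_{l\ge0}a_lt^l,\qquad |a_l|\le5\cdot2^{-l},\qquad |t|\le1.\tag{8}
$$

We now assign a code to $\varphi$. Round $\alpha$ up and $\beta$ down to multiples $\alpha',\beta'$ of $\nu$, and record them. If $\mathcal J=[\alpha'+\nu,\beta'-\nu]$ is nonempty, cover it by $O(\ln(1/\nu))$ intervals $|z-y|\le r/4$, where $y\in\mathcal J$ and $r=\operatorname{dist}(y,\{\alpha',\beta'\})$. For each interval, record the first $O(\ln(1/\nu))$ coefficients in (8), with $O(\ln(1/\nu))$ bits each.

There are at most $\exp(C\ln^3(1/\nu))$ codes. With suitable constants, two maps $\varphi,\tilde\varphi$ with the same code satisfy $|\psi-\tilde\psi|\le\nu$ on $\mathcal J$.

Suppose that $\tilde\varphi(u)>\varphi(u)+4\nu$ for some $u\in(0,1)$. Both values lie in $[\alpha'-\nu,\beta'+\nu]$, so $y=\varphi(u)+2\nu$ lies in $\mathcal J$. Then $\tilde\psi(y)\ge\psi(y)-\nu>u-\nu$. Since $\tilde\varphi$ is increasing and 1-Lipschitz, $y\ge\tilde\varphi(u)-\nu$, a contradiction.

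Thus one representative per code gives a $4\nu$-net. Replace $\nu$ by $\nu/4$. ∎

## B Proof of theorems

We use Hoeffding's inequality [16] in the following form. The mean of $n$ independent $[0,1]$-valued variables falls below its expectation by $t$ or more with probability at most $e^{-2nt^2}$.

### B.1 Proof of Theorem 7

Put $V=W+2\eta G$ and $h=\bar\lambda/N$. Choose $0=t_0<\dots<t_N=T$ with $\int_{t_j}^{t_{j+1}}\|V\|_1dt\le h$. Let $\bar u$ be the solution of (1) starting from the constant $1/2$, and set $g=b-\eta G*1+V*\bar u$. For any solution $u$, write $D=u-\bar u$. Then
$$
\bar u_t=S(\bar u)+g,\qquad u_t=S(u)+g+V*D .
$$
Define $K_j=\int_{t_j}^{t_{j+1}}V\,dt$ and $\beta_j=-K_j*\bar u(t_j)$. Let $\varphi_{j,x}$ be the solution operator of $y'=S(y)+g(x,t)$ on $[t_j,t_{j+1}]$. None of these objects depends on $u$.

**Step 1. The difference $D$ has bounded variation.** We have $D_t=R+V*D$, where $R=S(u)-S(\bar u)$ has the sign opposite to $D$. Since $\|D\|_\infty\le1$, each pixel satisfies
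$$
|D|_t\le-|R|+\|V\|_1\quad\text{for almost every }t.
$$
Therefore $\int_0^T|R|\,dt\le1+\bar\lambda$, and
$$
\int_0^T|D_t(x,t)|\,dt\le1+2\bar\lambda\qquad\text{for every }x.\tag{9}
$$

**Step 2. The accumulated quadrature error is small.** For $t\in[t_j,t_{j+1})$, and for $t=T$ when $j=N-1$, define
$$
\begin{aligned}
\xi(t)&=\sum_{l\le j}K_l*D(t_l)-\int_0^tV*D\,ds\\
&=\sum_{l\le j}\int_{t_l}^{t_{l+1}}V(s)*\big(D(t_l)-D(s)\big)\,ds+\int_t^{t_{j+1}}V*D\,ds .
\end{aligned}
$$
Put $r(x)=\sup_t|\xi(x,t)|$. The last integral is at most $h$ in absolute value. Take absolute values in the sum, extend it to all $l<N$, and average over pixels. By (9),
$$
|r|_1\le h+h\sum_{l<N}\ \sup_{t_l\le s\le t_{l+1}}|D(s)-D(t_l)|_1\le2h(1+\bar\lambda).\tag{10}
$$

**Step 3. Stability.** Take $\tau>0$ so small that $u$ stays in $[\tau,1-\tau]^\Omega$. Define a path $y$ with $y(0^-)=u(0)$ as follows. At each $t_j$ with $j<N$, add $K_j*y+\beta_j$ and then truncate to $[\tau,1-\tau]$. Between these times, solve $y_t=S(y)+g$. With $\xi(0^-)=0$, put
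$$
e=y-u,\qquad w=e-\xi,\qquad \mu=\max\{|w|,r\}+r .
$$
Then $|e|\le\mu$ at every pixel.

Between jumps, $w_t=S(y)-S(u)$. Wherever $|w|>r$, the numbers $e$ and $w$ have the same sign, so $|w|$ decreases. Hence $\mu$ does not increase between jumps.

At $t_j$, the path $y$ first jumps by $K_j*(D+e)$, while $\xi$ jumps by $K_j*D$. So $w$ jumps by $K_j*e$, and $|\mu|_1$ grows by a factor of at most $1+h$. The truncation then moves $e$ toward zero. It therefore moves $w$ toward $-\xi\in[-r,r]$, and does not increase $\mu$.

Initially $\mu=2r$. By (10) and $\bar\lambda\ge1$,
$$
|e(T)|_1\le2(1+h)^N|r|_1\le8\bar\lambda^2e^{\bar\lambda}/N .
$$
As $\tau\to0$, $y(T)$ converges to the output $U^N$ of (5). ∎

### B.2 Proof of Theorem 8

**Upper bound.** Take $N=\lceil16\bar\lambda^2e^{\bar\lambda}/\delta\rceil$ in Theorem 7, so that the error is at most $\delta/2$. Put $\nu=\delta e^{-\bar\lambda}/(6N)$.

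Replace each $K_j$ and $\beta_j$ by an element of a $\nu$-net of the corresponding unit ball. These nets have at most $(3/\nu)^{4d}$ and $(3/\nu)^d$ elements. Replace each $\varphi_{j,x}$ using Lemma 10.

Each layer then changes by at most $3\nu$ on $[0,1]^\Omega$. The original layers are $(1+\bar\lambda/N)$-Lipschitz, so the output changes by at most $3N\nu e^{\bar\lambda}=\delta/2$. Thus
$$
\ln\mathcal N(\lambda,\delta)\le CNd\ln^3(1/\nu).
$$
Since $N\le CZ\ln^2Z$ and $\ln(1/\nu)\le C\ln Z$, this proves (6).

**Lower bound.** Suppose that $n_2\ge8k$. Each block then starts or ends a run of $k$ consecutive blocks in its row. Use such a run as its template. We call these the *row templates*. They have two possible shapes, so $P\le2q^{4k}$.

Take $q=2$ and the $I=16^k$ images whose rows are equal and have period $4k$. The pattern at any given block determines the image. So Proposition 6 applies to every choice of masks, with $P\le2I$.

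Put $\alpha=12\delta e^{6\varepsilon T}$, which is at most $1/8$ for small $\delta$. Produce $av_i$ by Proposition 6, amplify it to $\alpha v_i$, and push by $1/2$. By Lemma 4, we can realize these moves within $\delta$ in a time less than $T$.

For the remaining time take $W=-2\eta G$ and $b=\eta G*1$, so that $u_t=S(u)$. This flow is 1-Lipschitz and fixes $1/2$. Also $|S'|\le6\varepsilon$ on $[1/4,3/4]$. Hence pixels with label 0 end at or below $\frac12+\delta$, and pixels with label 1 end at or above $\frac12+11\delta$.

The kernel cost is at most $\ln(\alpha/a)+C_1$. For $\lambda\ge C_1$, we choose $a=\alpha e^{C_1-\lambda}$. The condition on $a$ in Proposition 6 then holds if $16^kk^3\le Z/C_2$, for a constant $C_2\ge1$. Take the largest such $k$. Our assumptions give $k\ge1$, $n_2\ge8k$ and $I\ge cZ/\ln^3Z$.

Suppose that the flows for two choices of masks are within $\delta$ of the same map. Then these choices differ in at most a fraction $2\delta/(10\delta)=1/5$ of their $Id$ labels. By Hoeffding's inequality, one map serves at most a fraction $e^{-0.18Id}$ of all choices. So $\ln\mathcal N(\lambda,\delta)\ge0.18\,Id$, which proves (7). ∎

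### B.3 Proof of Theorem 1

Let $\lambda$ be the stated bound on the cost. We may assume $\lambda\ge0$. Then $Z=e^{-C}\delta^2I/\ln^5I\le I$. If $C$ is large enough, (6) gives $\ln\mathcal N(\lambda,\delta)\le\delta^2Id$.

For a fixed map in the net, the $Id$ pixel errors are independent, lie in $[0,1]$, and have mean $1/2$. Their average is below $\frac12-\delta$ with probability at most $e^{-2\delta^2Id}$. Take a union bound over the net. Passing from a map in the net to $\Phi_\theta$ changes the error by at most $\delta$. ∎

### B.4 Proof of Theorem 2

Apply Proposition 6 with $a=c/(Pk^3q^{28})$. The linear move $z_t=\ln(1/a)\,z$ then takes $av_i$ to $v_i$. The cost so far is at most $\ln P+3\ln k+28\ln q+C$. By Lemma 4, we can realize these moves within $1/4$ in a time less than $T/2$.

Next, use the control term $w(u-\frac12)$ with $w=4(\varepsilon\ln3+\eta)+1$. The right side of (1) is negative at any pixel where $u=1/4$, and positive at any pixel where $u=3/4$. So every pixel stays within $1/4$ of its label. This phase costs at most $3wT/2$.

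Shortly before time $T$, push down by $1/4$, truncate from above at $1/2$, and double the state. These moves have bounded cost, and they send every state within $1/4$ of $v_i$ exactly to $v_i$. The estimate of Lemma 4 is uniform in the state. A sufficiently short last phase therefore has error at most $\rho$. ∎

### B.5 Proof of Corollary 3

For (i), let each template cover the whole image. Then $k=d/4$ and $P\le Id/4$, and Theorem 2 applies.

The first implication in (ii) is Theorem 1 with $\delta=1/\ln I$, applied conditionally on the images.

For the second, take the row templates of Appendix B.2 with
$$
k=\Big\lceil\frac{\ln(I\ln I)}{4\ln q}\Big\rceil .
$$
Then $8k\le12\ln I\le n_2$ and $P\le2q^4I\ln I$. Call a pair $(i,B)$ bad if another training image has the same pattern at $B$ as $f_i$. This has probability at most $Iq^{-4k}\le1/\ln I$.

Set the masks to zero on all bad pairs. The modified masks satisfy the assumption of Theorem 2. They can be fitted arbitrarily well at total cost at most $\ln I+4\ln\ln I+32\ln q+C$. So $E_\lambda$ is at most the fraction of bad pairs, whose expectation is at most $1/\ln I$. ∎

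### B.6 Proof of Corollary 9

Every function $g:\{0,1\}^\Omega\to\{0,1\}$ has an expansion
$$
g(f)=\sum_{\mathcal X\subset\Omega}\hat g_{\mathcal X}\,(-1)^{n_{\mathcal X}},\qquad n_{\mathcal X}=\sum_{x\in\mathcal X}f(x).
$$
Parseval's identity and the Cauchy–Schwarz inequality give $\sum|\hat g_{\mathcal X}|\le2^{d/2}$. For integers $0\le n\le d$,
$$
(-1)^n=1-2\operatorname{ReLU}(n)+4\sum_{l=1}^{d-1}(-1)^{l+1}\operatorname{ReLU}(n-l).
$$
Each $n_{\mathcal X}$ is the value at $x_0$ of a convolution whose kernel has norm at most $d$. So every $g$ is computed at $x_0$ by a network with at most $d2^d$ channels and gain at most $d\cdot4d\,2^{d/2}$.

Suppose that every $g$ can be matched within $1/4$ by a control with $\Lambda\le\lambda$, where $e^\lambda\le2^d$. The flows for two different functions differ by at least $1/(2d)$ in $|\cdot|_1$ on some image. With $\delta=1/(8d)$, they need different elements of the net. By (6), with $Z=8de^\lambda$,
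$$
2^d\ln2\le C\,d\,Z\ln^5Z\le C\,d^7e^\lambda .
$$
This fails when $e^\lambda=c\,2^d/d^7$ and $c$ is small. If that value is below $1$, the claim is trivial. Otherwise some $g$ has the stated property. ∎
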